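\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\serr}{\widehat{\operatorname{err}}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Lossy sample compression for nearest neighbors:\\
a dichotomy between two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of keeping $k$ points of a labeled $n$-point sample so
that their nearest neighbor rule makes the fewest errors. In the plane we
give a quasi-polynomial time approximation scheme, with no margin
assumption. In three dimensions we show that it is NP-hard to beat a coin
toss. Under the Unique Games Conjecture this holds even when $n^\eps$ points
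attain error $\eps$ and the algorithm may keep $\eps n$ points, or may place
$k^{4/3-\eps}$ prototypes anywhere in space.
\end{abstract}

\section{Introduction}
The nearest neighbor rule labels a query by copying the label of the closest
stored example. It needs no training, and its limiting risk is at most twice
the optimum \cite{CH}, but it stores the whole sample. Hart \cite{Hart}
proposed storing only a \emph{consistent} subset, one that still labels
every sample point correctly. Finding the smallest one is the Nearest
Neighbor Condensing (NNC) problem. Gottlieb, Kontorovich and Nisnevitch
\cite{GKN} showed that a sample $S$ with scaled margin $\gamma$ can be
condensed to a net of $\lceil1/\gamma\rceil^{\operatorname{ddim}(S)+1}$
points, and that NNC is hard to approximate in general metric spaces.

On noisy data a learner should not insist on consistency. Compression bounds
charge both for the points kept and for the points misclassified, and a few
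errors can save many prototypes. This leads to \emph{Lossy NNC}: given $k$,
keep the $k$ points that make the fewest errors. Devroye, Gy\"orfi and Lugosi
\cite[Chapter 19]{DGL} proved this rule Bayes consistent for suitable $k$,
but it is regarded as intractable \cite{GSW}. The efficient procedures of
\cite{GKN,HKSW} optimize over nets only, and do not compete with the best
subset. Nor does hardness of NNC settle the matter, since it may be caused by
a negligible fraction of the sample.

\paragraph{Main results.}
We show that the answer changes completely between dimensions two and three.

In the plane, error within $\eps$ of the optimum can be attained with at most
$k$ points in time $n^{\tilde O(\log^3(2k)/\eps^2)}$
(Theorem~\ref{thm:alg}).

In $\R^3$, it is NP-hard to attain error $1/2-\eps$ with $\eps n$ points,
even when $k\le n^\eps$ points attain error $0.45$. Under the Unique Games
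Conjecture, $0.45$ can be replaced by $\eps$ (Theorem~\ref{thm:hard}). This
gap is the largest possible, because one point of the majority class already
has error at most $1/2$. The hardness also covers methods that
\emph{generate} prototypes, such as learning vector quantization, even if
they may use $k^{4/3-\eps}$ of them. Proving this takes most of the work.

Three limitations should be noted. The algorithm is quasi-polynomial, and we
do not know a polynomial time scheme. The hard instances have small but
nonzero optimal error. The approximability of lossless NNC in the plane is
not settled here.

\paragraph{Related work.}
NNC is NP-hard in the plane \cite{Wil}, where Biniaz et al.\ \cite{Bin} solve
it exactly in subexponential time. Flores-Velazco and Mount \cite{FM} give
guarantees for stricter notions of consistency, and Ganian et al.\ \cite{GVW}
study exact algorithms on graphs. These works concern lossless condensing.
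For the lossy problem, agnostic learning of halfspaces (rules with two free
prototypes) is hard in unbounded dimension \cite{FGKP,GR}, but easy in fixed
dimension. We know of no earlier approximation scheme for Lossy NNC in the
plane, and of no hardness of weak learning for it in fixed dimension.

Our algorithm follows the separator method of Adamaszek and Wiese \cite{AW}.
Voronoi separators are due to Marx and Pilipczuk \cite{MP}. Separators built
from a sample of the optimum were used for covering and packing in
\cite{MRR,PLW}. Our reduction uses the classical fact that points on two skew
lines have a Voronoi diagram of quadratic size. Oppositely labeled twins
appear in \cite{GKN}, and pairs of examples encode equations in \cite{GR}.

\paragraph{Several neighbors.}
As observed in \cite{GKN}, NNC has no analogue for a vote among $\nu>1$
neighbors, since a sample may be inconsistent with itself. The lossy problem
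is always feasible, and our algorithm handles every $\nu$, at the cost of a
factor $\tilde O(\nu^2)$ in the exponent.

\paragraph{Paper outline.}
Section~\ref{sec:alg} gives the algorithm, followed by the hardness proof.
Section~\ref{sec:learn} draws the consequences for learning.

\subsection{Preliminaries}
\paragraph{Lossy condensing.}
A \emph{sample} or a \emph{prototype set} is a nonempty finite set of
distinct labeled points of Euclidean space. A prototype set $T$ classifies
$x$ correctly if every point of $T$ nearest to $x$ has the label of $x$. We
write $\serr(T)$ for the fraction of the sample $S$ that $T$ does not
classify correctly, and put $n=|S|$ and
\[
\opt_k(S)=\min\{\serr(T):T\subseteq S,\ 1\le|T|\le k\}.
\]

\paragraph{Nets and separators.}
Every finite weighted planar point set has a subset of size
$O(\delta^{-1}\log(2/\delta))$, called a \emph{$\delta$-net for disks}, that
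meets every open disk holding more than a $\delta$ fraction of the weight
\cite{HW}. The vertices of a planar graph with $N$ nonnegatively weighted
vertices can be split into a separator of size $O(\sqrt N)$ and two parts
with no edge between them, each of at most $2/3$ of the total weight
\cite{LT}.

\paragraph{Difference systems.}
A \emph{difference system} $\Phi$ has variables
$y_1,\dots,y_r,y'_1,\dots,y'_r$ and a multiset of equations $y_u-y'_v=c$,
with integers $c$ written in unary. Its value $\val(\Phi)$ is the largest
fraction of the equations satisfied by an integer assignment.

\section{Approximation scheme in the plane}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Given a sample $S\subset\R^2$ with any number of labels, an integer $k\ge1$
and $0<\eps<1$, a deterministic algorithm computes in time
$n^{\tilde O(\log^3(2k)/\eps^2)}$ a subset $T\subseteq S$ with $|T|\le k$ and
$\serr(T)\le\opt_k(S)+\eps$.
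\end{theorem}

Here $\tilde O$ hides factors polylogarithmic in its argument. We solve a more
general problem. There are at most $n$ distinct \emph{queries} and at most $n$
distinct \emph{candidates} in the plane. Each query $x$ orders the candidates
by distance, breaking ties in its own way. Given a set $T$ of candidates, $x$
earns a nonnegative reward that depends on its first $\nu$ points in $T$, and
nothing if $|T|<\nu$. We find at most $k$ candidates earning a $1-\eps$
fraction of the optimum. Theorem~\ref{thm:alg} is the case $\nu=1$, with
reward $1$ for the correct label and ties broken in favor of wrong labels.

\paragraph{Subproblems.}
A subproblem consists of queries $X$, candidates $F$ already chosen,
available candidates $P$ disjoint from $F$, a budget $k$, and an initial
segment $A_x$ of the order of each $x\in X$. A solution is a set
$T\subseteq P$ with $|T|\le k$. Query $x$ is \emph{active} if
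$|A_x\cap(F\cup T)|\ge\nu$. The value of $T$ is the reward that the active
queries earn from $F\cup T$. Initially $F=\emptyset$, and $P$ and each $A_x$
contain all candidates.

Fix three auxiliary points whose triangle encloses all candidates, and which
are farther from each query than every candidate is. If $k=0$, the algorithm
returns $\emptyset$. Otherwise it tries all choices in the following steps,
for a parameter $\delta$ fixed later, and returns the best solution found.

\begin{enumerate}
\item Choose disjoint $H,R\subseteq P$ with $|H|\le1/\delta$ and
$|R|\le\rho=O(\delta^{-1}\log(2/\delta))$. Compute a Delaunay triangulation of
$R$ and the auxiliary points. Assign each point of $P$ to a closed triangle
containing it, by a fixed rule.
\item Partition the triangles into $\mathcal T_0,\mathcal T_1,\mathcal T_2$, with
$|\mathcal T_0|\le s=O(\sqrt\rho)$ and no edge shared between $\mathcal T_1$
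and $\mathcal T_2$. Let $V$ be the set of vertices of $\mathcal T_0$.
\emph{Discard} each point of $P\setminus H$ that lies in $V$ or in an open
circumdisk of $\mathcal T_0$. Let $A'_x$ be the part of $A_x$ that precedes all
candidates in $V$.
\item Call a query \emph{central} if it is a circumcenter of $\mathcal T_0$.
For some of the at most $s$ central queries $x$, choose a set $N_x$ of $\nu$
undiscarded points of $F\cup P$. \emph{Forbid} all other candidates that
precede the last point of $N_x$ in the order of $x$. Let $F'$ be the union of
$F$, $H$ and these sets $N_x$.
\item For $i=1,2$, let $P_i$ consist of the points of $P\setminus F'$ assigned
to $\mathcal T_i$ that are neither discarded nor forbidden. Let $X_1$ be the
noncentral queries with $A'_x\cap P_2=\emptyset$, and $X_2$ the other
noncentral queries.
\item Choose $k_1,k_2\le2k/3$ with $|F'\setminus F|+k_1+k_2\le k$. Solve the
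subproblems $(X_i,F',P_i,k_i,(A'_x))$ recursively, obtaining $T_i$. Form
$T=(F'\setminus F)\cup T_1\cup T_2$.
\end{enumerate}

Adding a prototype can destroy a reward, so we must show that the two
subproblems do not interfere.

\begin{lemma}\label{lem:sep}
If $x$ is not central, then $A'_x$ does not meet both $P_1$ and $P_2$.
\end{lemma}
\begin{proof}
Suppose $q_i\in A'_x\cap P_i$ for $i=1,2$. Let $D$ be the smallest closed disk
centered at $x$ that contains both. Its interior misses $V$.

The closed triangles containing any given point are connected by shared
edges. Hence the segment $q_1q_2$, in passing from $\mathcal T_1$ to
$\mathcal T_2$, meets a closed triangle $\Delta\in\mathcal T_0$ at some point
$w$. Neither $q_i$ was discarded, so neither lies in $\Delta$, and $w$ is
interior to the segment.

For a disk $B$ with center $o$ and radius $b$, put $\pi_B(y)=|y-o|^2-b^2$. Let
$E$ be the circumdisk of $\Delta$. The function $g=\pi_D-\pi_E$ is affine, and
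nonconstant because $x$ is not central. It is nonnegative at the vertices of
$\Delta$, and so on $\Delta$. Also $\pi_D(q_i)\le0\le\pi_E(q_i)$, so
$g(q_i)\le0$. It follows that $g$ vanishes at $w,q_1,q_2$, and that
$q_1,q_2\in\partial E$. The line $g=0$ supports $\Delta$, so it also contains a
vertex of $\Delta$. It thus meets the circle $\partial E$ in three points,
which is impossible.
\end{proof}

By the lemma, a query of $X_i$ that is active for $T_i$ earns the same reward
from $F\cup T$. Each central query treated in Step 3 has $N_x$ as its first
$\nu$ points in $F\cup T$.

It remains to exhibit good choices. Let $T^*$ be an optimal solution, of value
$W$. For each query $x$ active for $T^*$, let $N^*_x$ be its first $\nu$ points
in $F\cup T^*$. Give $p\in T^*$ a weight equal to the total reward of the
active queries with $p\in N^*_x$. The weights sum to at most $\nu W$.

Let $H$ be the points of weight above $\delta\nu W$, and let $R$ be a
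$\delta$-net for disks of $T^*\setminus H$. Apply the separator theorem to the
dual graph of the triangulation, weighting each triangle by the \emph{number}
of points of $T^*$ assigned to it. The discarded points of $T^*$ lie in $s$
open disks that miss $R$, or among $3s$ points of $R$. Their total weight is
therefore at most $4s\delta\nu W$.

Call an active query \emph{intact} if no point of $N^*_x$ is discarded. Intact
queries earn at least $(1-4s\delta\nu)W$. The candidates in $V$ are discarded
points of $T^*$, so $N^*_x\subseteq A'_x$ for intact $x$. In Step 3 choose
$N_x=N^*_x$ for the intact central queries; this forbids no point of
$F\cup T^*$. Take $k_i=|T^*\cap P_i|\le2k/3$. By Lemma~\ref{lem:sep}, the solution
$T^*\cap P_i$ gives every intact query of $X_i$ its original reward.

By induction on $h$, the algorithm earns at least $(1-4s\delta\nu)^hW$ whenever
$k<(3/2)^h$. Take the least such $h$ for the initial budget, and put
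$\delta=c(\eps/\nu h)^2/\log(2\nu h/\eps)$ with $c$ a small constant. Then
$4s\delta\nu\le\eps/h$ and $\rho=\tilde O(\nu^2h^2/\eps^2)$. Each call makes
$n^{O(\rho)}$ choices and the recursion has depth at most $h$, so the running
time is $n^{O(\rho h)}$. This proves Theorem~\ref{thm:alg}.

\subsection{Hardness of approximation in three dimensions}

\begin{theorem}\label{thm:hard}
Fix a sufficiently small $\eps>0$. Given a sample $S\subset\R^3$ with two
labels and an integer $k\le n^\eps$, it is NP-hard to distinguish between the
following cases.
\begin{itemize}
\item[(i)] $\opt_k(S)\le0.45$.
\item[(ii)] Every subset of $S$ of size at most $\eps n$, and every prototype
set in $\R^3$ of size at most $k^{4/3-\eps}$, has error at least $1/2-\eps$.
\end{itemize}
Under the Unique Games Conjecture \cite{Khot}, $0.45$ can be replaced by $\eps$.
\end{theorem}

The coordinates have $O(\log n)$ bits, so the scaled margin is at least
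$n^{-O(1)}$. We pass from Unique Games to difference systems using known
results, and then from difference systems to Lossy NNC.

\paragraph{First reduction.}
O'Donnell, Wu and Zhou \cite{OWZ} consider equations $y_u-y_v=c$ with bounded
integers $c$. Under the Unique Games Conjecture they show, for each $\delta>0$,
that it is NP-hard to distinguish integer value at least $1-\delta$ from
integer value at most $\delta$.

Unconditionally, it is NP-hard to distinguish unique games of value at least
$0.49$ from those of arbitrarily small constant value \cite{KMS}. The reduction
of \cite{KKMO} turns a unique game into congruences $y_u-y_v\equiv c\pmod q$,
$0\le c<q$. For correlation parameter $0.9$ and large $q$, games of small enough
value yield systems of value at most $\delta$. Its test picks two random edges
at a common vertex, and accepts the encoding of a labeling with probability at
least $0.9$ if both are satisfied. By Cauchy--Schwarz, value $0.49$ therefore
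yields value at least $0.9\cdot0.49^2>0.216$. Replace each congruence by two
integer equations, with right-hand sides $c$ and $c-q$. This gives the gap
$0.108$ versus $\delta$.

In both cases, equations with $u=v$ can be evaluated outright and removed. This
either decides the instance or changes the two thresholds by $O(\delta)$. Now
replace $y_u-y_v=c$ by $y_u-y'_v=c$. The value does not decrease. It grows by a
factor of at most $4$, as one sees by choosing between $y_u$ and $y'_u$ at
random for each $u$. We conclude that for every $\delta>0$ it is NP-hard to
distinguish $\val(\Phi)\ge0.105$ from $\val(\Phi)\le\delta$, and that under the
conjecture $0.105$ can be replaced by $1-\delta$.

\paragraph{Second reduction.}
Theorem~\ref{thm:hard} follows from the next lemma, applied with $\eps/2$ in
place of $\eps$.

\begin{lemma}\label{lem:red}
Fix $0<\eps<1/10$. A difference system $\Phi$ can be transformed in polynomial
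time into a sample $S\subset\R^3$ and an integer $k\le n^\eps$ such that, with
$\beta=(1-\val(\Phi))/2$:
\begin{itemize}
\item[(a)] $\opt_k(S)\le\beta+\eps$;
\item[(b)] every prototype set of size at most $k^{4/3-\eps}$ has error at least
$\beta-\eps$;
\item[(c)] every nonempty $T\subseteq S$ has error at least
$\beta-\eps/2-|T|/(2n)$.
\end{itemize}
\end{lemma}

The idea is to represent each variable by one distant prototype, whose height
encodes its value. The bisector of two such prototypes then encodes a
difference. An equation becomes a flat patch of oppositely labeled twins, on
which a rule beats a coin toss only by passing a Voronoi face between them.

Let $\Phi$ have $E$ equations, counted with multiplicity. Let $\sigma$ be an
integer upper bound on $r$, $E$ and all $|c|$, which we may take larger than any
given constant; $o(1)$ refers to $\sigma\to\infty$. Put
\[
t=\sigma^{\lceil10/\eps\rceil},\qquad m=rt,\qquad k=2m,\qquad M=2\sigma^2,\qquad
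N=k^{\lceil3+1/\eps\rceil}.
\]
Some optimal assignment has all values in $[-M,M]$, since each connected
component of satisfied equations can be shifted.

Divide an $m\times m$ array of \emph{positions} $(i,j)$ into $t^2$ contiguous
\emph{blocks} of size $r\times r$. In each block, the $u$-th row stands for
$y_u$ and the $v$-th column for $y'_v$. For each block and each distinct equation
$y_u-y'_v=c$, create a \emph{wall} $e$ at the corresponding position, and put
$c_e=c$.

We use coordinates $(x,z)$ with $x=(a,b)\in\R^2$, and identify an affine function
of $x$ with its coefficient vector in $\R^3$. Let
\[
\bar A_i(x)=(a-i)^2-a^2,\qquad \bar B_j(x)=b^2-(b-j)^2 .
\]
With $\theta=1/(10m^3)$, the \emph{anchor} of $(i,j)$ is the following point on
the graph of $\bar A_i+\bar B_j$:
\[
\big(i+\theta j^3,\ \ j+\theta i^3,\ \ j^2-i^2+2\theta(i^3j-ij^3)\big).
\]
For fixed $i$, the anchors are an invertible affine image of the points
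$(j,j^2,j^3)$. So any four anchors in a row, taken in order, have the same
nonzero orientation. The same holds in a column. Choose $\eta\le1/100$ so that
these orientations persist when each anchor moves by at most $\eta$ in each
coordinate. Here and below, every parameter is a rational number with numerator
and denominator polynomial in $\sigma$. The construction has five steps.

\begin{enumerate}
\item \emph{Generic planes.} Choose affine $A_i,B_j$ within $\eta/10$ of
$\bar A_i,\bar B_j$ on $[0,m+1]^2$, such that the vectors $L_{ij}=A_i+B_j$ satisfy:
\begin{quote}
(G) The vectors $L_{ij}$ of at most four distinct positions are affinely
independent, unless the positions form a rectangle $\{i,i'\}\times\{j,j'\}$.
\end{quote}
Four positions that do not form a rectangle are the edges of a forest on the
rows and columns. Their vectors can thus be prescribed freely, so their
orientation determinant is a nonzero cubic in the coefficients. Fix the
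coefficients one at a time on a fine grid, keeping these $O(m^8)$ polynomials
nonzero.

\item \emph{Wall planes.} Choose $\zeta\le\eta/(10M)$ so small that disjoint
segments with endpoints among the $L_{ij}$ remain disjoint when each coordinate
of each endpoint moves by at most $2\zeta M$. For a wall $e$ at $(i,j)$, put
$\ell_e=L_{ij}+\zeta c_e$.

\item \emph{Bases.} Give each wall $N$ points $x\in\R^2$, called \emph{bases}, for
each copy of its equation. The \emph{height} of such a base is $\ell_e(x)$. We
require $(x,\ell_e(x))$ to lie within $\eta/2$ of the anchor. Over all walls
together, we require that heights are distinct, no three bases are collinear,
and no base is equidistant from two others. Each new base must avoid
polynomially many lines and circles, so it can be taken from a fine grid.

\item \emph{Twins.} Put $\xi=\zeta/m^5$. Choose $\tau\le\xi$ smaller than the
difference of any two heights. Take it so small that an affine function within
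$\tau$ of $\ell_e$ at three bases has all coefficients within $\xi$ of those of
$\ell_e$. Each base $x$ of $e$ yields a positive point $(x,\ell_e(x)+\tau)$ and a
negative point $(x,\ell_e(x)-\tau)$. Finally choose $\Lambda$ large in terms of all
previous parameters, and place the point with coordinates $(x,z)$ at
$X=(x,z/(2\Lambda))\in\R^3$.

\item \emph{Variable points.} For all $i,j$ and each integer $y\in[-M,M]$, let
$A=A_i+\zeta y$ and $B=B_j-\zeta y$. Add a positive and a negative point of $\R^3$
at, respectively,
\[
\Big(-\nabla A,\ \Lambda+\frac{2A(0)-|\nabla A|^2}{2\Lambda}\Big),\qquad
\Big(\nabla B,\ -\Lambda+\frac{2B(0)+|\nabla B|^2}{2\Lambda}\Big).
\]
\end{enumerate}

Each block has $NE$ pairs of twins, and $k\le n^\eps$. The number of variable
points is $k(2M+1)\le k^{4/3-\eps}=o(n)$. Call a pair of twins \emph{resolved} if
both are classified correctly. The prototypes nearest to $(x,z)$ are those that
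maximize the \emph{score}
\[
F_p(x,z)=|X|^2-|X-p|^2+\Lambda^2,
\]
which is affine in $(x,z)$. Distinct prototypes have distinct score functions.

\paragraph{Proof of (a).}
On the twins, the two points of Step 5 have scores $z-2A(x)$ and $-z+2B(x)$, up
to an error of $\sigma^{O(1)}/\Lambda^2<\tau/2$. Take an optimal assignment, and in
each row and column keep the point given by the value of its variable.

At a base of position $(i,j)$ we have $\bar A_{i'}-\bar A_i\ge1/2$ for $i'\ne i$,
and $\bar B_j-\bar B_{j'}\ge1/2$ for $j'\ne j$. So the best positive prototype is
that of row $i$, and the best negative one is that of column $j$. The difference
of their scores is within $\tau$ of
\[
2\big(z-L_{ij}(x)-\zeta(y_u-y'_v)\big).
\]
If the wall's equation holds, both twins are classified correctly. Otherwise
exactly one is. The error is $\beta+o(1)$.

\paragraph{Proof of (b).}
Let $T$ be any set of $K\le k^{4/3-\eps}$ prototypes. We show that in almost every
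block, $T$ behaves like an assignment.

To each resolved pair associate $(p,q)$, where $p$ is a nearest prototype of the
positive twin and $q$ of the negative twin. A wall $e$ is \emph{served} if three of
its pairs have the same $(p,q)$; fix one such $(p,q)$. An unserved wall has at
most $2K^2=o(N)$ resolved pairs. For a served wall, $F_p-F_q$ is positive at three
upper twins and negative at their lower twins. By Step 4,
\begin{equation}\label{eq:serve}
F_p-F_q=\kappa_e\,\big(z-\ell'_e(x)\big),\qquad \kappa_e>0,\qquad
\|\ell'_e-\ell_e\|_\infty\le\xi .
\end{equation}
Let $G$ be the graph on $T$ with an edge $pq$ for each served wall. It is
bipartite, by label.

Two walls $e,f$ at the same position have no common endpoint. Indeed, suppose
$c_e>c_f$. The positive twins of $f$ lie below the graph of $\ell'_e$, so by
\eqref{eq:serve} the positive endpoint of $e$ is nearest to none of them. Likewise,
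the negative endpoint of $f$ is nearest to no negative twin of $e$. Walls at
different positions have gradients differing by at least $1$, so they cannot
share both endpoints. Thus $G$ is simple.

\begin{lemma}\label{lem:rect}
On a $4$-cycle of $G$, the positions of the walls are the corners of a rectangle,
in cyclic order. Their coefficients $\kappa_e$ agree up to a factor $1+O(\xi)$.
\end{lemma}
\begin{proof}
Number the walls $1,\dots,4$ along the cycle, and let $L_1,\dots,L_4$ be the
vectors of their positions. The scores cancel in the alternating sum of
\eqref{eq:serve}. After scaling,
\[
\kappa_1+\kappa_3=\kappa_2+\kappa_4=1,\qquad
\kappa_1\ell'_1+\kappa_3\ell'_3=\kappa_2\ell'_2+\kappa_4\ell'_4 .
\]
So the segments $[\ell'_1,\ell'_3]$ and $[\ell'_2,\ell'_4]$ meet. By Step 2, so do
$[L_1,L_3]$ and $[L_2,L_4]$. The positions of walls $1,3$ differ from those of walls
$2,4$, so this is a nontrivial affine dependency. By (G), the positions form a
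rectangle and the four vectors a nondegenerate parallelogram. The two segments
meet, so they are its diagonals.

Put $U=\nabla(L_2-L_1)$ and $U'=\nabla(L_4-L_1)$. Taking gradients removes the
constants $\zeta c_e$ and gives
$(\kappa_3-\kappa_2)U+(\kappa_3-\kappa_4)U'=O(\xi)$. The vectors $U,U'$ have length at
least $1$ and are nearly orthogonal. Hence all four coefficients are
$1/2+O(\xi)$.
\end{proof}

\emph{Each prototype belongs to one row or column.}
Call two edges at $p$ \emph{linked} if they lie on a common $4$-cycle. Let $u_p$ be
the number of unlinked pairs at $p$. An unlinked pair is determined by its two
other endpoints, so $\sum_pu_p\le K^2$.

If $p$ has degree $d>0$, some edge $e_p$ at $p$ is unlinked with at most
$\min(d,2u_p/d)\le\sqrt{2u_p}$ edges. Mark those edges. By Lemma~\ref{lem:rect}, the
edges linked with $e_p$ fall into two classes: those in its row and those in its
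column. Edges from different classes share neither row nor column, so they are
unlinked. The smaller class thus has at most $\sqrt{u_p}$ edges. Mark it too, and
let $p$ \emph{belong} to the row or column of the larger class.

Every unmarked edge $e$ at $p$ now lies in the row or column to which $p$ belongs,
and satisfies $\kappa_e=(1+O(\xi))\kappa_{e_p}$. At most
$3\sum_p\sqrt{u_p}\le3K^{3/2}$ edges are marked.

The unmarked edges whose endpoints both belong to rows contain no $4$-cycle,
since it would lie in a single row. A graph on $K$ vertices without $4$-cycles has
$O(K^{3/2})$ edges. Mark these edges, and do the same for columns. Each unmarked
wall now has one \emph{row endpoint} and one \emph{column endpoint}.

\emph{A row seldom uses two prototypes in one block.}
Say that $p\ne p'$ \emph{split} row $i$ in a block if both are row endpoints of
unmarked walls in that row and block. Then $F_p-F_{p'}$ is nonnegative at one twin
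of that row and block, and nonpositive at another. So it vanishes somewhere in the
convex hull of these twins.

The same $p,p'$ cannot split row $i$ in four blocks. Otherwise we would obtain four
coplanar points, one from each hull. But their orientation determinant is a convex
combination of determinants of twins, and these have the same nonzero sign by the
choice of $\eta$. If $K_i$ prototypes belong to row $i$, the row is therefore split
in at most $\min\{t,3\binom{K_i}2\}\le2K_i\sqrt t$ blocks. The same holds for columns.

Call a block \emph{clean} if it has no marked wall and no split row or column. By
the choice of $t$, the number of other blocks is
\[
O(K^{3/2}+K\sqrt t)=o(t^2).
\]

\emph{A clean block yields an assignment.}
View the served walls of a clean block as edges between its $r$ rows and $r$
columns. Each row or column uses a single prototype, so a cycle $e_1,\dots,e_{2l}$
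of these walls is a cycle of $G$, with $l\le r$. By \eqref{eq:serve},
\[
\sum_h(-1)^h\kappa_{e_h}\ell'_{e_h}(0)=0 .
\]
The coefficients agree up to a factor $1+O(r\xi)$, and $|\ell_e(0)|=O(m^2)$. The
terms $A_i$ and $B_j$ cancel around the cycle, so
\[
\zeta\sum_h(-1)^hc_{e_h}=\sum_h(-1)^h\ell_{e_h}(0)=O(r^2m^2\xi)=o(\zeta).
\]
The integer $\sum_h(-1)^hc_{e_h}$ is therefore zero. As this holds on every cycle,
an integer solution of the equations on a spanning forest satisfies all the served
equations of the block. Their walls thus hold at most a $\val(\Phi)$ fraction of the
block's pairs.

In total, at most a $\val(\Phi)+o(1)$ fraction of all pairs are resolved. Every other
pair contains an error, so $\serr(T)\ge\beta-o(1)$.

\paragraph{Proof of (c).}
If $T$ contains only variable points, then $|T|\le k^{4/3-\eps}$, and we have just
shown that $\serr(T)\ge\beta-o(1)$. So suppose that $T$ contains a twin. Since
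$\Lambda$ is large, no variable point is then nearest to any twin.

Consider a base $x$. By Step 3, there is a unique nearest base $x'$ among those
represented in $T$. Vertical distances between twins are $O(m^2/\Lambda)$, so both
twins at $x$ have their nearest prototypes at $x'$. If the pair at $x$ is resolved,
then $T$ contains both twins at $x'$, and their bisector separates the twins at $x$.
That bisector is the horizontal plane at the height of $x'$. Distinct heights differ
by more than $\tau$, so $x=x'$.

Hence at most $|T|/2$ pairs are resolved, and $\serr(T)\ge1/2-|T|/(2n)-o(1)$. This
completes the proofs of Lemma~\ref{lem:red} and Theorem~\ref{thm:hard}.

\medskip\noindent{\bf Remark.}
The proof of (b) uses only that scores are affine. It therefore also covers
prototypes in $\R^d$ for $d>3$, and prototypes that add an offset to their squared
distance.

\section{Learning}\label{sec:learn}

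We use the following compression bound, in the form stated in \cite{GKN}.

\begin{theorem}[\cite{GHS}]
With probability at least $1-\delta$ over an i.i.d.\ binary sample $S$ of size $n$,
the rule given by any $T\subsetneq S$ has generalization error at most
\[
Q(T)=\frac{n\,\serr(T)}{n-|T|}
+\sqrt{\frac{(|T|+2)\log n+\log(1/\delta)}{2(n-|T|)}} .
\]
\end{theorem}

Structural risk minimization asks for the subset that minimizes $Q$. Our results
say how well this can be done when all subsets compete.

\begin{corollary}
Fix $\delta>0$ and a small $\eps>0$. In the plane, one can find in quasi-polynomial
time a subset $T$ with $Q(T)\le Q(T')+2\eps$ for all $T'\subset S$ of size at most
$n/2$. In $\R^3$, under the Unique Games Conjecture, it is NP-hard to distinguish
$\min Q\le2\eps$ from $\min Q\ge1/2-\eps$.
\end{corollary}
\begin{proof}
In the plane, apply Theorem~\ref{thm:alg} for each $k\le n/2$. In $\R^3$, apply
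Theorem~\ref{thm:hard}. For large $n$, the square root in $Q$ is $o(1)$ when
$|T|\le n^\eps$, and exceeds $1$ when $|T|>\eps n$.
\end{proof}

The hardness also applies to learners that do not minimize a bound.

\begin{corollary}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $C$
and a small $\eps>0$. Consider distributions on $\R^3\times\{-1,1\}$ for which some
$k$ points of the support give a rule of error at most $\eps$. Suppose that a learner
runs in time polynomial in $k$ and the bit length of an example, and outputs either at
most $k^C$ of its examples or at most $k^{4/3-\eps}$ arbitrary prototypes. Then it cannot
attain error below $1/2-\eps$ with probability $2/3$ on all these distributions.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} with a parameter below $\min\{\eps,1/(2C)\}$. Run the
learner on the uniform distribution over $S$, and compute the error of its output. A
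successful learner would distinguish the two cases.
\end{proof}

Finally, in the plane the remaining errors can be removed by voting over several
condensed sets, as Alpaydin \cite{Alp} proposed doing heuristically.

\begin{corollary}
If $S\subset\R^2$ has a consistent subset of size $k$, then in time
$n^{\tilde O(\log^3(2k))}$ one can find $O(\log n)$ subsets, each of size at most $k$,
whose majority vote classifies all of $S$ correctly.
\end{corollary}
\begin{proof}
This is the usual boosting argument. Start with unit weights. In each round, run the
algorithm of Section~\ref{sec:alg} with the weights as rewards and $\eps=1/4$, and
double the weights of the misclassified points. After $L$ rounds the total weight is at
most $n(5/4)^L$. A point misclassified in half of the rounds has weight at least
$2^{L/2}$, which is impossible once $L$ is a large enough multiple of $\log n$.
\end{proof}

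\begin{thebibliography}{99}
\bibitem{AW} A. Adamaszek and A. Wiese. Approximation schemes for maximum weight
independent set of rectangles. FOCS, 2013.
\bibitem{Alp} E. Alpaydin. Voting over multiple condensed nearest neighbors.
\emph{Artificial Intelligence Review}, 1997.
\bibitem{Bin} A. Biniaz, S. Cabello, P. Carmi, J.-L. De Carufel, A. Maheshwari,
S. Mehrabi and M. Smid. On the minimum consistent subset problem. arXiv:1810.09232.
\bibitem{CH} T. Cover and P. Hart. Nearest neighbor pattern classification.
\emph{IEEE Trans. Inf. Theory}, 1967.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of
Pattern Recognition}. Springer, 1996.
\bibitem{FGKP} V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning
of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 2009.
\bibitem{FM} A. Flores-Velazco and D. Mount. Coresets for the nearest-neighbor rule.
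arXiv:2002.06650.
\bibitem{GVW} R. Ganian, M. Vasilakis and S. Wietheger. Improved learning with
structure: fine-grained complexity of minimum consistent subset. arXiv:2607.28240.
\bibitem{GKN} L. Gottlieb, A. Kontorovich and P. Nisnevitch. Near-optimal sample
compression for nearest neighbors. arXiv:1404.3368.
\bibitem{GSW} L. Gottlieb, T. Sharabi and R. Weiss. Weighted distance nearest neighbor
condensing. arXiv:2310.15951.
\bibitem{GHS} T. Graepel, R. Herbrich and J. Shawe-Taylor. PAC-Bayesian compression
bounds on the prediction error of learning algorithms for classification.
\emph{Machine Learning}, 2005.
\bibitem{GR} V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with
noise. \emph{SIAM J. Comput.}, 2009.
\bibitem{HKSW} S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes
consistency in metric spaces. \emph{Ann. Statist.}, 2021.
\bibitem{Hart} P. Hart. The condensed nearest neighbor rule.
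\emph{IEEE Trans. Inf. Theory}, 1968.
\bibitem{HW} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 1987.
\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal
inapproximability results for MAX-CUT and other 2-variable CSPs?
\emph{SIAM J. Comput.}, 2007.
\bibitem{KMS} S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph
have near-perfect expansion. FOCS, 2018.
\bibitem{LT} R. Lipton and R. Tarjan. A separator theorem for planar graphs.
\emph{SIAM J. Appl. Math.}, 1979.
\bibitem{MP} D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar
facility location problems using Voronoi diagrams. ESA, 2015.
\bibitem{MRR} N. Mustafa, R. Raman and S. Ray. Settling the APX-hardness status for
geometric set cover. FOCS, 2014.
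\bibitem{OWZ} R. O'Donnell, Y. Wu and Y. Zhou. Hardness of Max-2Lin and Max-3Lin over
integers, reals, and large cyclic groups. CCC, 2011.
\bibitem{PLW} M. Pilipczuk, E. J. van Leeuwen and A. Wiese. Quasi-polynomial time
approximation schemes for packing and covering problems in planar graphs. ESA, 2018.
\bibitem{Wil} G. Wilfong. Nearest neighbor problems. SoCG, 1991.
\end{thebibliography}
\end{document}
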